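\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\begin{document}
\title{Correlated Frailty Models with Unknown Hazards and an Unknown Bounded Frailty Distribution: Identifiability and Minimax Rates under Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The correlated frailty model for paired failure times with competing risks is known to be non-identifiable when the baseline hazards and the frailty distribution are both unrestricted. We prove that it is identifiable, for all baseline hazards and without covariates, if the frailties are assumed bounded with unit means and their matrix of mixed moments has infinite rank. Under a lower bound on the leading minors of this matrix, boundedness can be relaxed to tails of order $\exp(-x^p)$, $p>1$, but not to the existence of all exponential moments. We also find the optimal rate of estimation from $N$ pairs followed for a fixed period. For conditionally i.i.d.\ frailties with a known bound, whose $n$th leading minor is at least $B^{-n^2}$, the minimax rate for the cumulative baseline hazards, the frailty variance and the frailty correlation is $\log\log N/\log N$. Identifiability extends to bounded cause-specific frailties, under further dependence conditions, when the hazards start like powers of $t$ with rationally independent shape exponents.

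\section{Introduction}

Frailty models for twins and other relatives are used to separate the ageing of an individual, described by the baseline hazards, from the heterogeneity between individuals, described by the frailty distribution. Without covariates, this separation is usually obtained by making one of the two parametric. Ghosh, Dewanji and Das (2024a) take Gamma frailties and arbitrary hazards. They also show that identifiability fails when both parts are arbitrary. For this reason Ghosh, Dewanji and Das (2024b) turn to arbitrary frailties and parametric hazards. In this paper we ask when neither parametric assumption is needed, and how accurately the model can then be estimated.

The earlier positive results use additional structure. Elbers and Ridder (1982) and Heckman and Honor\'e (1989) use covariates, and Heckman and Singer (1984) show what a parametric hazard achieves. Honor\'e (1993) and Abbring and van den Berg (2003) dispense with covariates when two durations have \emph{the same} frailty. For relatives with different frailties, the standard model is the additive Gamma model of Yashin, Vaupel and Iachine (1995), whose asymptotic theory is due to Parner (1998). Iachine (2004) studies identifiability under an additive decomposition of the frailties. Liu (2026) describes how little a single lifetime identifies.

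We observe $(T_1,T_2,J_1,J_2)$, where $T_k$ is the failure time of individual $k$ and $J_k\in\{1,\dots,L_k\}$ is its cause. Follow-up ends at a fixed time $\tau<\infty$. Given non-negative frailty vectors $(\be^{(1)},\be^{(2)})$ with distribution $G$, the two individuals are independent, with cause-specific hazards
\begin{equation}\label{model}
\lambda_j^{(k)}(t\mid\be^{(k)})=h_j^{(k)}(t)\,\epsilon_j^{(k)} .
\end{equation}
Throughout, every frailty has mean one. The baseline hazards are arbitrary positive, continuous and integrable functions on $(0,\tau]$. We write $H_j^{(k)}(t)=\int_0^th_j^{(k)}$, $F_j^{(k)}(t)=\Pr[T_k\le t,J_k=j]$, and $\cL$ for the Laplace transform of $G$. A tilde marks the same objects in a second model.

\begin{definition}
The model $(h,G)$ is identifiable within a family $\cG$ if the following holds. Whenever $\tilde G\in\cG$, $\tilde h$ is arbitrary, and $(\tilde h,\tilde G)$ gives the same probabilities $\Pr[T_1\le t_1,T_2\le t_2,J_1=j_1,J_2=j_2]$ and $F^{(k)}_j(t)$ at all times up to $\tau$, we have $\tilde h=h$ and $\tilde G=G$.
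\end{definition}

We use three families $\cG_b\subset\cG_l\subset\cG_e$. The first consists of the distributions with bounded support, with no common bound. The second consists of those with $\E\exp(|\be|^p)<\infty$ for some $p>1$. The third consists of those with all exponential moments finite.

Section 2 treats the correlated frailty model. It is identifiable within $\cG_b$ if the moment matrix has infinite rank, and within $\cG_l$ if the leading minors of that matrix are not too small (Theorem \ref{ident}). It is never identifiable within $\cG_e$ (Theorem \ref{sharp}). Section 3 shows that the minimax rate is $\log\log N/\log N$ for uniformly bounded, conditionally i.i.d.\ frailties whose leading minors are at least $B^{-n^2}$ (Theorem \ref{rate}). Section 4 treats bounded cause-specific frailties, under an arithmetic condition on the hazards and two dependence conditions. It also gives a counterexample to Theorems 4.1 and 5.1 of Ghosh et al.\ (2024b). Section 5 contains concluding remarks.

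\section{Non-parametric correlated frailty model}

Here $\epsilon_j^{(k)}=\epsilon^{(k)}$ for all $j$. Shared frailty is the case $\epsilon^{(1)}=\epsilon^{(2)}$. With $h^{(k)}=\sum_jh_j^{(k)}$ and $H^{(k)}=\sum_jH_j^{(k)}$, the joint survival function is
$$S(t_1,t_2)=\cL\big(H^{(1)}(t_1),H^{(2)}(t_2)\big).$$
Given the failure times, the causes are independent, with probabilities $h_j^{(k)}(T_k)/h^{(k)}(T_k)$. Two models are therefore observationally equivalent exactly when they have the same $S$ and the same fractions $h_j^{(k)}/h^{(k)}$.

\begin{definition}
The moment matrix of $G$ has entries $m_{ac}=\E[(\epsilon^{(1)})^a(\epsilon^{(2)})^c]$, $a,c\ge0$. The rank of $G$ is the rank of this matrix, and $\Delta_n=\det(m_{ac})_{0\le a,c<n}$.
\end{definition}

These quantities are determined by the data. Indeed, the derivatives at $(1,1)$ of the survival copula of $(T_1,T_2)$ are obtained from $(m_{ac})$ by triangular transformations, and they form a matrix with the same rank and leading minors. For bounded frailties the rank is that of the conditional expectation operator between $\epsilon^{(1)}$ and $\epsilon^{(2)}$. It is infinite, for example, for strictly increasing bounded transforms of two correlated normal variables.

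Another example is the additive model $\epsilon^{(k)}=U+V_k$, with $U,V_1,V_2$ independent. Adding $V_k$ multiplies the moment matrix by a unit triangular matrix. Hence, with independent copies $U_i$ of $U$,
$$\Delta_n=\det(\E U^{a+c})_{a,c<n}=\frac1{n!}\,\E\prod_{1\le i<l\le n}(U_i-U_l)^2 .$$
The rank is infinite if $U$ has infinite support. If the law of $U$ has a non-zero absolutely continuous part, it dominates $\kappa\nu$ for some $\kappa>0$ and some law $\nu$ with bounded density and support. Jensen's inequality then gives
$$\Delta_n\ge\frac{\kappa^n}{n!}\exp\Big\{n(n-1)\iint\log|x-y|\,d\nu\,d\nu\Big\}\ge B^{-n^2}$$
for some $B$.

We first describe what a non-trivial change of baseline forces on $\cL$. Let $\mu(\rho,y)=\max_{|w|=\rho}|y(w)|$. We use three classical facts about entire functions; see Hayman (1964) for the first and Boas (1954) for the others.
\begin{itemize}
\item[(E1)] (P\'olya) There is an absolute $c>0$ such that $\mu(\rho,y\circ g)\ge\mu\big(c\,\mu(\rho/2,g),y\big)$ whenever $g(0)=0$.
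\item[(E2)] (Wiman) If $y$ is non-constant and of order less than $1/2$, then $\limsup_{\rho\to\infty}\min_{|w|=\rho}|y(w)|=\infty$.
\item[(E3)] If $\log\mu(\rho,g)=o(\rho)$ and $g$ is bounded on a line, then $g$ is constant.
\end{itemize}

\begin{lemma}\label{factor}
Let $G,\tilde G\in\cG_l$ be distributions on $[0,\infty)^{1+m}$. Suppose that $\cL(s,r)=\tilde\cL(\varphi(s),\theta(r))$ near the origin of $\C\times\C^m$, where $\varphi$ and $\theta$ are holomorphic, vanish at $0$, and $\varphi$ is not the identity. Then there are a closed polydisc $D$ centred at $0$ and an entire function $g$, with $g(0)=0\ne g'(0)$, such that
$$\cL(s,r)=Y(g(s),r),\qquad s\in\C,\ r\in D.$$
Here $Y(w,r)$ is entire in $w$ and holomorphic in $r$, and $\sup_{r\in D}|Y(w,r)|=O(\exp|w|^\kappa)$ for every $\kappa>0$. If $G,\tilde G\in\cG_b$, then $Y$ is a polynomial in $w$, of degree bounded in $r$.
\end{lemma}

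\begin{proof}
Take $D$ small, and let $\mathcal A$ be the Banach space of functions continuous on $D$ and holomorphic inside it. The maps $\Phi(s)=\cL(s,\cdot)$ and $\tilde\Phi(s)=\tilde\cL(s,\theta(\cdot))$ are entire with values in $\mathcal A$, and bounded on $\operatorname{Re}s\ge0$. They have finite order by Young's inequality, and exponential type if the frailties are bounded. Put $f=\cL(\cdot,0)$ and $\tilde f=\tilde\cL(\cdot,0)$. Since $f'(0)=\tilde f'(0)=-1$ and $f=\tilde f\circ\varphi$, we have $\varphi'(0)=1$. Moreover $\Phi\circ f^{-1}=\tilde\Phi\circ\tilde f^{-1}$ as germs at $1$.

\emph{Step 1: a common left factor.} Let $\mathcal R$ be the Riemann surface of this $\mathcal A$-valued germ. It consists of all analytic continuations of the germ over $\C$, together with the branch points of finite order near which the continuation is bounded. Let $Y:\mathcal R\to\mathcal A$ be the evaluation map. If $f'(s)\ne0$, let $g(s)\in\mathcal R$ be the germ at $f(s)$ of $\Phi\circ f^{-1}$, using the local inverse through $s$. Near a zero of $f'$, the function $f$ is a finite covering of a punctured disc and $\Phi$ is bounded, so $g$ extends holomorphically across that zero. Define $\tilde g:\C\to\mathcal R$ in the same way. Then
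\begin{equation}\label{common}
\Phi=Y\circ g,\qquad\tilde\Phi=Y\circ\tilde g,\qquad g=\tilde g\circ\varphi\ \text{ near }0 .
\end{equation}
The surface $\mathcal R$ is not compact, since $Y$ is holomorphic and non-constant. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $g$. By the uniformization theorem the cover is $\C$. Lifting $g$ and $\tilde g$ through the same point, we may assume that (\ref{common}) holds with $Y,g,\tilde g$ entire and $g(0)=\tilde g(0)=0$. Also $g'(0)\neq0$, because $f'(0)\ne0$.

\emph{Step 2: growth of $Y$.} If $g$ and $\tilde g$ were both linear, $\varphi$ would be the identity. Let $g_*$ be one that is not linear, and let $f_*$ be the corresponding one of $f,\tilde f$. If $g_*$ were quadratic, then $f_*(s)=f_*(s_0-s)$ for some $s_0\in\C$. So $f_*$ would stay bounded as $s\to-\infty$, contradicting $f_*(s)\ge e^{-s}$. If $g_*$ were a polynomial of degree at least three, the image of the right half-plane would contain a neighbourhood of infinity. Then $Y$ would be bounded, hence constant. So $g_*$ is transcendental, and $\mu(\rho,g_*)$ grows faster than every power of $\rho$. Write $y_r=Y(\cdot,r)$. By (E1), for some finite $q$,
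\begin{equation}\label{polya}
\sup_{r\in D}\log\mu\big(c\,\mu(\rho/2,g_*),y_r\big)\le C(1+\rho^q).
\end{equation}
This gives the stated growth of $Y$.

\emph{Step 3: bounded frailties.} Now $q=1$. Suppose that some $y_r$ is transcendental. Then $\log\mu(\rho,y_r)/\log\rho\to\infty$, so (\ref{polya}) gives $\log\mu(\rho,g_*)=o(\rho)$. The function $y_r$ has order zero and is bounded on the connected set $g_*(\{\operatorname{Re}s\ge0\})$. By (E2) this set is bounded, and by (E3) $g_*$ is constant, a contradiction. Thus every $y_r$ is a polynomial. Since $f_*=y_0\circ g_*$ has positive and finite exponential type, so has $g_*$; call its type $\sigma$. A non-constant $y_r\circ g_*$ has type $\sigma\deg y_r$, which cannot exceed a bound for the frailties. Hence the degrees are bounded.
\end{proof}

\begin{theorem}\label{ident}
For arbitrary baseline hazards, the correlated frailty model $(h,G)$ is identifiable
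\begin{itemize}
\item[(a)] within $\cG_b$, provided $G\in\cG_b$ has infinite rank;
\item[(b)] within $\cG_l$, provided $G\in\cG_l$ and, for some $B$, $|\Delta_n|\ge n^{-Bn^2}$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\tilde h,\tilde G)$ be an equivalent model in the family considered. Let $f_k,\tilde f_k$ be the marginal Laplace transforms, and put $\varphi_k=\tilde f_k^{-1}\circ f_k$ near $0$. Equality of the marginal survival functions gives $\tilde H^{(k)}=\varphi_k(H^{(k)})$ for small $t$. Equality of the joint survival functions then gives $\cL(s,r)=\tilde\cL(\varphi_1(s),\varphi_2(r))$ for small $s,r\ge0$, and hence near the origin of $\C^2$.

Suppose that $\varphi_1$ is not the identity, and apply Lemma \ref{factor}. In case (a), $\cL(s,r)=\sum_{i\le d}g(s)^ic_i(r)$ for some $d$. The rank is then at most $d+1$, a contradiction.

In case (b), Cauchy's estimates bound the Taylor coefficients of $Y$ by $|Y_{ac}|\le C_K(a!)^{-K}C^c$, for every $K$. Composition with $g$ is a triangular operation with diagonal entries $g'(0)^a$. So, with a new constant $C_K$,
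$$|\Delta_n|=|g'(0)|^{n(n-1)/2}\,\big|\det(Y_{ac})_{a,c<n}\big|\prod_{a<n}(a!)^2\le C_K^{n^2}\prod_{a<n}(a!)^{2-K}.$$
As $\sum_{a<n}\log a!\sim\frac12n^2\log n$, this contradicts the hypothesis when $K>2B+2$.

Thus $\varphi_1$ is the identity, and by symmetry so is $\varphi_2$. It follows that $G=\tilde G$. Since $f_k$ is strictly decreasing, $H^{(k)}=\tilde H^{(k)}$ on $[0,\tau]$. The cause fractions also agree, so $h=\tilde h$.
\end{proof}

The next result shows the role of each hypothesis.

\begin{theorem}\label{sharp}
No correlated frailty model with $G\in\cG_e$ is identifiable within $\cG_e$. For every finite $d\ge1$ there is a $G\in\cG_b$ of rank $d$ for which the model is not identifiable within $\cG_b$. There is also a $G\in\cG_l$ of infinite rank for which it is not identifiable within $\cG_l$.
\end{theorem}

\begin{proof}
Given the frailties, let $P_k$ be independent Poisson variables with means $\epsilon^{(k)}$, and put $\tilde\epsilon^{(k)}=(\epsilon^{(k)}+P_k)/2$. Then $\tilde\cL(s,r)=\cL(\psi(s),\psi(r))$ with $\psi(s)=s/2+1-e^{-s/2}$. Taking $\tilde H^{(k)}=\psi^{-1}(H^{(k)})$ and the same cause fractions gives an equivalent model in $\cG_e$. Its frailty variances are larger by $1/4$.

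For the other claims, let $\nu$ be a positive integer-valued variable, and let $\epsilon^{(k)}=\sum_{i\le\nu}Z_{ki}$. The $Z_{ki}$ are i.i.d., positive, bounded and independent of $\nu$, with mean $1/\E\nu$ and Laplace transform $g$. Then $\cL(s,r)=\E[(g(s)g(r))^\nu]$, so the rank is the number of values of $\nu$. Any change in the law of the $Z_{ki}$ is absorbed by taking $\tilde H^{(k)}=\tilde g^{-1}\circ g\circ H^{(k)}$. It remains to take $\nu$ uniform on $\{1,\dots,d\}$, or $\Pr[\nu=i]\propto e^{-i^2}$.
\end{proof}

\section{Minimax rate in the non-parametric correlated frailty model}

We now observe $N$ independent pairs, censored at $\tau$. We consider frailties that are conditionally i.i.d.\ given an arbitrary unobserved family factor, as is natural for twins and siblings. The two individuals may still have different baseline hazards.

\begin{definition}
The family $\cG(M,B)$ consists of the laws of conditionally i.i.d.\ pairs on $[0,M]^2$, with unit means, such that $\Delta_n\ge B^{-n^2}$ for all $n$. For fixed $0<b_0<b_1$, the family $\mathcal H$ consists of all baseline hazards with $b_0\le H^{(k)}(\tau)\le b_1$ for $k=1,2$.
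\end{definition}

By Section 2, a bounded shared or additive frailty belongs to some $\cG(M,B)$ if the law of $U$ has an absolutely continuous part and $V_1,V_2$ have the same law. So does any mixture that gives positive weight to such a law and the remaining weight to a bounded conditionally i.i.d.\ law with unit means. This is because both moment matrices are positive semidefinite.

Let $v(G)$ and $\varrho(G)$ be the frailty variance and correlation, with $\varrho=0$ if $v=0$. In this section $C$ denotes constants that depend only on the fixed families and may change from line to line.

Lemma \ref{factor} is not quantitative, so a different argument is needed. The idea is to translate the frailty by $x$ in one model and by $-x$ in the other. Each translation has a small effect on the minors of a moment matrix. If the two time scales are not proportional, their combination acts like a Gaussian convolution, whose effect is much larger.

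\begin{lemma}\label{stable}
Let $G\in\cG(M,B)$, let $\tilde G$ be any symmetric law on $[0,M]^2$ with unit means, and let $h,\tilde h\in\mathcal H$. Suppose that $|S-\tilde S|\le\eta$ on $[0,\tau]^2$, where $\eta$ is below a constant depending only on $M,B,b_0,b_1$. Write $f=\cL(\cdot,0)$ and $\tilde f=\tilde\cL(\cdot,0)$. Then each of
$$\|\tilde H^{(k)}-H^{(k)}\|_\infty,\quad\|\tilde f'(\tilde H^{(k)})-f'(H^{(k)})\|_\infty,\quad|v(\tilde G)-v(G)|,\quad|\varrho(\tilde G)-\varrho(G)|$$
is at most $C\log\log(1/\eta)/\log(1/\eta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison of derivatives.} For $s\geq0$ we have $e^{-Ms}\le-f'(s)\le1$, and likewise for $\tilde f$. Let $b=\max_k\tilde H^{(k)}(\tau)$ and $b'=b_1+1$. Since $|f(H^{(k)})-\tilde f(\tilde H^{(k)})|\le\eta$, the function $\psi=f^{-1}\circ\tilde f$ maps $[0,b]$ into $[0,b']$, and
\begin{equation}\label{clock}
|\psi(\tilde H^{(k)})-H^{(k)}|\le C\eta,\qquad C^{-1}\le\psi'\le C,\qquad\psi(0)=0,\qquad\psi'(0)=1.
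\end{equation}
By the inverse function theorem, $\psi$ is holomorphic and bounded by $C$ on the complex $3\rho$-neighbourhood of $[0,b]$, for a fixed $\rho\in(0,1)$. The function
$$\Theta(s,r)=\tilde\cL(s,r)-\cL(\psi(s),\psi(r))$$
is bounded by $C$ when $s,r$ lie in that neighbourhood, and by $C\eta$ on $[0,b_0]^2$. Apply the two-constants theorem in each variable. It gives $|\Theta|\le C\eta^\omega$ when $s,r$ lie in the $2\rho$-neighbourhood, for a fixed $\omega>0$.

Let $n=4p$ be the largest multiple of four with $\eta^\omega(n!)^2\rho^{-2n}\le1$. Then $n\asymp\log(1/\eta)/\log\log(1/\eta)$. By Cauchy's estimates,
\begin{equation}\label{jets}
|\partial_1^a\partial_2^c\Theta(s,s)|\le C,\qquad a,c<n,\quad s\in[0,b].
\end{equation}

\emph{Step 2: the determinant away from the origin.} Put $Q(u)=(\partial_1^a\partial_2^c\cL(u,u))_{a,c<n}$ and $W(u)=\det Q(u)$. We claim that
\begin{equation}\label{good}
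|W(u)|\ge C^{-n^2}
\end{equation}
at $u=0$, and on $[0,b']$ outside a set of measure at most $4/n$.

The function $W$ is entire, $W(0)=\Delta_n\ge B^{-n^2}$, and $|W(u)|\le n!M^{n^2}e^{2Mn|u|}\le C^{n^2}$ for $|u|\le n$. The Poisson--Jensen formula in this disc reads
$$\log|W(u)|=P(u)-\sum_\zeta\Gamma(u,\zeta),\qquad\Gamma(u,\zeta)=\log\frac{|n^2-\bar\zeta u|}{n|u-\zeta|}\ge0 .$$
Here $\zeta$ runs over the zeros of $W$ in the disc, and $P\le Cn^2$ is harmonic. Setting $u=0$ gives $P(0)\ge-Cn^2$ and $\sum_\zeta\log(n/|\zeta|)\le Cn^2$. For $|u|\le b'$, Harnack's inequality then gives $P(u)\ge-Cn^2$. It also gives $\Gamma(u,\zeta)\le3\Gamma(0,\zeta)$ if $|\zeta|>2b'$, so these zeros contribute at most $Cn^2$ to the sum.

The number $\ell$ of remaining zeros is at most $Cn^2/\log n$. By Cartan's lemma (Boas, 1954), the product of $|u-\zeta|$ over them is at least $(en)^{-\ell}$ outside discs of total radius $2/n$. Outside these discs they contribute at most $\ell\log(2en^2)\le Cn^2$. This proves the claim.

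\emph{Step 3: the change of time scale has small minors.} Fix $s\in[0,b]$ such that (\ref{good}) holds at $u=\psi(s)$. Put $\chi(z)=\psi(s+z)-\psi(s)$. Represent a germ at $z=0$ by the vector of its derivatives of orders $0,\dots,n-1$. Let $A$ be the matrix of composition with $\chi$. It is real and triangular, with determinant $\psi'(s)^{n(n-1)/2}$.

Call an $n\times n$ matrix \emph{moderate} if all its minors are at most $C^{n^2}$ in modulus. A matrix of norm at most $C^n$ is moderate. If its determinant is also at least $C^{-n^2}$ in modulus, then its inverse is moderate, by Jacobi's formula for complementary minors. A product of a bounded number of moderate matrices is moderate, by the Cauchy--Binet formula.

The matrix $Q(u)$ is the Gram matrix of the conditional expectations of $(-\epsilon^{(1)})^ae^{-u\epsilon^{(1)}}$ given the family factor. It therefore has a real symmetric square root $R$, with $\|R\|\le C^n$ and $\det R\ge C^{-n^2}$. The matrix of derivatives of $\cL(\psi(\cdot),\psi(\cdot))$ at $(s,s)$ is $AQ(u)A^{T}$. By (\ref{jets}) and the bound on the support of $\tilde G$, its entries are at most $C^n$. Hence
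$$\|AR\|^2=\|AQ(u)A^T\|\le C^n,\qquad\det(AR)\ge C^{-n^2}.$$
It follows that $A=(AR)R^{-1}$ and $A^{-1}=R(AR)^{-1}$ are both moderate.

\emph{Step 4: two translations.} Let $T[y]$ be the matrix of multiplication by a germ $y$. Its $(a,c)$ entry is $a!/c!$ times the coefficient of $z^{a-c}$ in $y$. The matrix $T[e^{xz}]$ has entries $\binom acx^{a-c}$, so it is moderate for bounded complex $x$. Therefore
$$T\big[e^{x(\chi(z)-\chi'(0)z)}\big]=A\,T[e^{xz}]\,A^{-1}\,T[e^{-x\chi'(0)z}]$$
is moderate, uniformly for $|x|=1$.

Write $\chi(z)-\chi'(0)z=\beta z^2+O(z^3)$, where $\beta=\psi''(s)/2$. The coefficient of $z^{2m}$ in the exponential on the left is a polynomial in $x$ of degree at most $m$. Its $x^m$ term is $\beta^mx^m/m!$. Consider the minor with rows $2(p+i)$ and columns $2l$, for $0\le i,l<p$. It is a polynomial in $x$, and its coefficient of $x^{p^2}$ is
$$\beta^{p^2}\prod_{i<p}\frac{(2p+2i)!}{(2i)!}\cdot\det\Big(\frac1{(p+i-l)!}\Big)_{i,l<p}
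=\beta^{p^2}\prod_{i<p}\frac{(2p+2i)!\;i!}{(2i)!\,(p+i)!}.$$
To evaluate the determinant, multiply row $i$ by $(p+i)!$. Column $l$ becomes a monic polynomial of degree $l$ in $p+i$, which leaves a Vandermonde determinant.

Each factor in the last product equals $\prod_{l=1}^p2(2i+2l-1)\ge p!\ge(p/e)^p$. Cauchy's estimate on $|x|=1$ now gives $(|\beta|p/e)^{p^2}\le C^{16p^2}$. Thus $|\psi''(s)|\le C/n$.

\emph{Step 5: conclusion.} By Step 2 and (\ref{clock}), the last bound holds at $s=0$, and on $[0,b]$ outside a set of measure $C/n$. Everywhere on $[0,b]$ we have $|\psi''|\le C$. Integrating gives $|\psi'(s)-1|+|\psi(s)-s|\le C/n$ on $[0,b]$. Together with (\ref{clock}) and $\tilde f'=(f'\circ\psi)\psi'$, this proves the first two bounds.

Next, $v(\tilde G)-v(G)=-\psi''(0)$. The two covariances differ by $\partial_1\partial_2\Theta(0,0)=O(\eta^\omega)$. Finally $v(G)\ge\operatorname{Cov}(\epsilon^{(1)},\epsilon^{(2)})=\Delta_2\ge B^{-4}$. The last two bounds follow.
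\end{proof}

We use a minimum distance estimator. Let $S_N$ and $F^{(k)}_{j,N}$ be the empirical versions of $S$ and $F_j^{(k)}$. Consider all models with hazards in $\mathcal H$ and a symmetric frailty law on $[0,M]^2$ with unit means. Choose one, $(\tilde h,\tilde G)$, that minimizes $\sup_{[0,\tau]^2}|\tilde S-S_N|$ to within $N^{-1/2}$. The choice can be made measurably from a countable dense subfamily. Put
\begin{equation}\label{est}
\hat v=v(\tilde G),\qquad\hat\varrho=\varrho(\tilde G),\qquad\hat H_j^{(k)}(t)=\int_0^t\frac{dF^{(k)}_{j,N}(u)}{-\tilde f'(\tilde H^{(k)}(u))}.
\end{equation}
This estimator does not use $B$ and has no smoothing parameter.

\begin{theorem}\label{rate}
Suppose that $\cG(M',B)$ is non-empty for some $M'<M$. For each of the three losses
$$\max_{j,k}\sup_{t\le\tau}|\hat H_j^{(k)}(t)-H_j^{(k)}(t)|,\qquad|\hat v-v(G)|,\qquad|\hat\varrho-\varrho(G)|,$$
we have, as $N\to\infty$,
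$$\inf_{\text{\rm estimators}}\ \sup_{(h,G)\in\mathcal H\times\cG(M,B)}\E(\text{\rm loss})\asymp\frac{\log\log N}{\log N}.$$
The estimator (\ref{est}) attains this rate.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The expected uniform errors of $S_N$ and $F_{j,N}^{(k)}$ are $O(N^{-1/2})$, uniformly over the model. Also $\|\tilde S-S\|_\infty\le2\|S_N-S\|_\infty+N^{-1/2}$. So Lemma \ref{stable} applies with $\eta=N^{-1/4}$, except on an event of probability $O(N^{-1/4})$. The losses are bounded, so that event is negligible. This proves the bound for $\hat v$ and $\hat\varrho$.

For the hazards, note that $H_j^{(k)}(t)=\int_0^tdF_j^{(k)}/\{-f'(H^{(k)})\}$. The integrand in (\ref{est}) is bounded and monotone. By integration by parts, replacing $F^{(k)}_{j,N}$ by $F_j^{(k)}$ costs $O(N^{-1/2})$ in expectation. The second bound of Lemma \ref{stable} controls the remaining difference.

\emph{Lower bound.} Fix any $G\in\cG(M',B)$ and any $h\in\mathcal H$ with $H^{(k)}(\tau)<b_1$ for $k=1,2$. Put
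$$n=\lceil\log N/\log\log N\rceil,\qquad\delta=(\sqrt M-\sqrt{M'})^2/n,\qquad\psi(s)=(1-e^{-\delta s})/\delta .$$
Then $e^{-x\psi(s)}$ is the Laplace transform of $\delta$ times a Poisson variable with mean $x/\delta$. We replace this unbounded law by its $n$-point Gauss quadrature $K_x$, which has the same moments up to order $2n-1$.

By the recurrence for the Charlier polynomials, $K_x$ is the spectral measure, at the first basis vector, of a symmetric tridiagonal matrix $\mathsf J_x$. Its diagonal entries are $x+i\delta$, for $0\le i<n$, and its off-diagonal entries are $\sqrt{i\delta x}$, for $1\le i<n$. We have $\mathsf J_x=\mathsf C\mathsf C^T$, where $\mathsf C$ is bidiagonal with diagonal $\sqrt x$ and subdiagonal $\sqrt{i\delta}$. Hence, for $x\le M'$, the measure $K_x$ is supported in $[0,(\sqrt x+\sqrt{n\delta})^2]\subset[0,M]$.

Given the frailties, draw $\tilde\epsilon^{(k)}$ from $K_{\epsilon^{(k)}}$ independently for $k=1,2$. The resulting law $\tilde G$ is conditionally i.i.d.\ with unit means. For \emph{every} $a$, the $a$th moment $(\mathsf J_x^a)_{00}$ of $K_x$ is a monic polynomial of degree $a$ in $x$. To see this, expand it over closed paths. Each off-diagonal entry occurs an even number of times, and only the constant path contributes to $x^a$. The moment matrix is thus multiplied on both sides by unit triangular matrices. All its leading minors are unchanged, and so $\tilde G\in\cG(M,B)$.

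Put $\tilde H^{(k)}=\psi^{-1}(H^{(k)})$ and keep the cause fractions. For large $N$, we have $\tilde h\in\mathcal H$. Let $d_x(s)=\int e^{-sy}dK_x(y)-e^{-x\psi(s)}$. This function vanishes to order $2n$ at $0$ and is bounded by $e^{Cn}$ on $|s|\le n$. Schwarz's lemma and Cauchy's estimate give $|d_x'|\le(C/n)^{2n}$ on $[0,b_1]$.

Given $\epsilon^{(k)}=x$, the two laws of the censored observation of individual $k$ are within $\int_0^{b_1}|d_x'|$ in total variation. The laws of the two samples are therefore within $CN(C/n)^{2n}=N^{-1+o(1)}$ of each other. On the other hand,
$$v(\tilde G)=v(G)+\delta,\qquad\tilde H^{(k)}(\tau)-H^{(k)}(\tau)\ge\delta b_0^2/2 .$$
The covariance is positive and unchanged, so the correlations also differ by at least a constant times $\delta$. Le Cam's two-point inequality completes the proof.
\end{proof}

\section{Non-parametric cause-specific frailty models}

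We return to the general model (\ref{model}), which contains the shared and the correlated cause-specific frailty models. Write $\mathbf H^{(k)}=(H_1^{(k)},\dots,H_{L_k}^{(k)})$.

Some condition on the hazards is now unavoidable, even if they are known. Take two causes, $h_j^{(k)}\equiv1$, and $\be^{(1)}=\be^{(2)}=(2U,2-2U)$, where $0<U<1$ and $\E U=1/2$. Then
$$\Pr[T_1\le t_1,T_2\le t_2,J_1=j_1,J_2=j_2]=\tfrac14\,\E[\epsilon^{(1)}_{j_1}\epsilon^{(2)}_{j_2}]\,(1-e^{-2t_1})(1-e^{-2t_2})$$
for all $t_1,t_2$. This depends on the law of $U$ only through $\E U^2$. The example satisfies the hypotheses of Theorems 4.1 and 5.1 of Ghosh et al.\ (2024b), so their conclusion that $G$ is identified does not hold as stated. The uniqueness theorem of Lin and Dou (2021) used there requires the values of $\cL$ on a product grid, which the data do not supply.

The hazards of Ghosh et al.\ (2024b) have the form $a\,t^{\gamma-1}b(t)$, with $b$ parametric and $b(0+)=1$. We leave $b$ unspecified and restrict only the exponents.

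\begin{definition}
The hazards are non-resonant if $h_j^{(k)}(t)\sim a_j^{(k)}t^{\gamma_j^{(k)}-1}$ as $t\to0$, with positive $a_j^{(k)}$ and $\gamma_j^{(k)}$, and if, for each $k$, the numbers $\gamma_1^{(k)},\dots,\gamma_{L_k}^{(k)}$ are linearly independent over $\mathbb Q$.
\end{definition}

\begin{theorem}\label{cause}
The model (\ref{model}) with non-resonant hazards and $G\in\cG_b$ is identifiable within $\cG_b$, provided that
\begin{itemize}
\item[(i)] for each $k$, no two of the conditional means $\E[\epsilon_j^{(k)}\mid\be^{(3-k)}]$, $j\le L_k$, are almost surely equal;
\item[(ii)] for each $j,k$, the matrix of mixed moments between the powers of $\epsilon_j^{(k)}$ and the monomials in the other frailties has infinite rank.
\end{itemize}
\end{theorem}

\begin{proof}
Give the monomial $s^\alpha$ the weight $\alpha\cdot\gamma^{(k)}$. Distinct monomials have distinct weights. Along $s=\mathbf H^{(k)}(t)$, a non-zero convergent power series is therefore asymptotic, as $t\to0$, to its term of least weight. In particular, it does not vanish identically along this curve.

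Let $(\tilde h,\tilde G)$ be an equivalent model with $\tilde G\in\cG_b$. For each frailty coordinate $i$, let $\varphi_i=\tilde f_i^{-1}\circ f_i$, where $f_i,\tilde f_i$ are the one-dimensional marginal transforms. Let $\varphi$ act coordinatewise. Near the origin, put $\Lambda=\tilde\cL\circ\varphi$ and $(\mathbf K^{(1)},\mathbf K^{(2)})=\varphi^{-1}(\tilde{\mathbf H}^{(1)},\tilde{\mathbf H}^{(2)})$. Then $\Lambda=\cL$ on the coordinate axes.

Drop the superscript for individual $1$. Equality of $\Pr[T_1\in dt,J_1=j,T_2>u]$ in the two models gives, for small $t>0$ and $u\ge0$,
\begin{equation}\label{sub}
\partial_j\cL\big(\mathbf H(t),\mathbf H^{(2)}(u)\big)\,h_j(t)=\partial_j\Lambda\big(\mathbf K(t),\mathbf K^{(2)}(u)\big)\,K_j'(t).
\end{equation}
Expand
$$\Lambda(s,\mathbf K^{(2)}(u))-\cL(s,\mathbf H^{(2)}(u))=\sum_\alpha P_\alpha(u)s^\alpha .$$
We have $P_0\equiv0$, since the two models have the same $\Pr[T_2>u]$. Suppose that some $P_\alpha\not\equiv0$, and take the one of least weight $w$. At $u=0$, both partial derivatives in (\ref{sub}) tend to $-1$ as $t\to0$. Hence
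$$|K_j'-h_j|\le Ch_j\,|\mathbf K-\mathbf H|+Ct^{w-1}.$$
Gronwall's inequality gives $|\mathbf K-\mathbf H|=O(t^w)$. Substituting this in (\ref{sub}), we obtain, for each fixed $u$,
$$\frac{h_j(t)}{K_j'(t)}-1=-\frac{P_\alpha(u)}{m_j(u)}\,\frac{\alpha_j\mathbf H(t)^\alpha}{H_j(t)}+o(t^{w-\gamma_j}),\qquad m_j(u)=\E\big[\epsilon_j^{(1)}e^{-\be^{(2)}\cdot\mathbf H^{(2)}(u)}\big].$$
The left side does not depend on $u$. So $P_\alpha(u)=P_\alpha(0)m_j(u)$ whenever $\alpha_j>0$, and in particular $P_\alpha(0)\ne0$. Since $\Lambda=\cL$ on the axes, $\alpha$ has two non-zero entries $j$ and $l$, and then $m_j\equiv m_l$. By the first paragraph, $\E[(\epsilon_j^{(1)}-\epsilon_l^{(1)})e^{-r\cdot\be^{(2)}}]=0$ for all $r$. This contradicts (i).

Thus all $P_\alpha$ vanish, and Gronwall's inequality gives $\mathbf K^{(1)}=\mathbf H^{(1)}$ near $0$. By symmetry, $\mathbf K^{(2)}=\mathbf H^{(2)}$ near $0$. Hence $(\Lambda-\cL)(s,\mathbf H^{(2)}(u))=0$, and the first paragraph gives $\cL=\tilde\cL\circ\varphi$ near the origin. By Lemma \ref{factor} and (ii), each $\varphi_i$ is the identity, so $G=\tilde G$.

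Finally, $\mathbf H^{(1)}$ and $\tilde{\mathbf H}^{(1)}$ both solve $dH_j=dF_j^{(1)}/\{-\partial_j\cL(\mathbf H,0)\}$ with initial value $0$. The coefficients are locally Lipschitz, so the two solutions agree on $[0,\tau]$. The same argument applies to individual $2$.
\end{proof}

As an example, let $\be^{(k)}=\mathbf U+\mathbf V_k$, with $\mathbf U,\mathbf V_1,\mathbf V_2$ independent and bounded. Condition (ii) holds if every $U_j$ has infinite support. Condition (i) holds if no difference $U_j-U_l$, $j\ne l$, is constant, because $\operatorname{Cov}(\epsilon_j^{(1)}-\epsilon_l^{(1)},\epsilon_j^{(2)}-\epsilon_l^{(2)})=\operatorname{Var}(U_j-U_l)$.

\section{Concluding Remarks}

For bounded frailties of infinite rank, paired failure times separate individual ageing from heterogeneity in the correlated frailty model. No covariate, parametric form or additive decomposition is needed. The information is weak, however. The lower bound in Theorem \ref{rate} is obtained by perturbing an arbitrary law in $\cG(M',B)$, so the logarithmic rate is not caused by a few unfavourable distributions. Over these families, faster estimation of a frailty correlation requires further assumptions.

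The closest precedent we know is in deconvolution. Gassiat, Le Corff and Leh\'ericy (2022) show that a light-tailed signal with suitably dependent components can be recovered when the noise distribution is unknown. Their unknown nuisance multiplies the transform, whereas ours acts by composition. Factorization of entire functions under composition is a classical subject; see Eremenko and Rubel (1996). Lower bounds by moment matching and Gauss quadrature are standard for mixture models; see Wu and Yang (2020).

Several questions remain open. Lemma \ref{factor} restricts the form of the non-identifiable bounded laws, but we have not decided exactly which laws of finite rank are identifiable. We have not obtained rates for non-exchangeable frailties, for leading minors that decay faster than $B^{-n^2}$, or for the cause-specific models of Section 4. Nor have we addressed the computation of the estimator (\ref{est}).

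\section{References}
Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society B, 65(3), 701--710.\\
Boas, R. P. (1954). Entire Functions. Academic Press.\\
Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. Review of Economic Studies, 49(3), 403--409.\\
Eremenko, A., and Rubel, L. A. (1996). The arithmetic of entire functions under composition. Advances in Mathematics, 124(2), 334--354.\\
Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. Annals of Statistics, 50(1), 303--323.\\
Ghosh, B., Dewanji, A., and Das, S. (2024a). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv:2405.07722.\\
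Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risks: parametric cause-specific hazards and non-parametric frailty. arXiv preprint, July 2024.\\
Hayman, W. K. (1964). Meromorphic Functions. Clarendon Press.\\
Heckman, J. J., and Honor\'e, B. E. (1989). The identifiability of the competing risks model. Biometrika, 76(2), 325--330.\\
Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. Review of Economic Studies, 51(2), 231--241.\\
Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60(1), 241--246.\\
Iachine, I. (2004). Identifiability of bivariate frailty models. Preprint, University of Southern Denmark.\\
Lin, G. D., and Dou, X. (2021). An identity for two integral transforms applied to the uniqueness of a distribution via its Laplace--Stieltjes transform. Statistics, 55(2), 367--385.\\
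Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.\\
Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. Annals of Statistics, 26(1), 183--214.\\
Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 48(4), 1981--2007.\\
Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.
\end{document}
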